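# Faster approximation schemes for the rectangular knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**
Bökler, Chimani and Wagner (Math Methods Oper Res, 2022) gave a fully polynomial-time approximation scheme for the Rectangular Knapsack Problem (RKP) that runs in time $O(n^3/\varepsilon)$, up to a factor logarithmic in $n$ and the input numbers. We improve the dependence on both $n$ and $\varepsilon$. On the word RAM, we give (a) a randomized scheme with expected running time $\tilde O(n+\varepsilon^{-6/7})$ that succeeds with probability at least $1-1/n$, and (b) a deterministic scheme with running time $O(\min\{n^{5/2}\varepsilon^{-1/2},\ n\log^3 n+\varepsilon^{-5/2}\})$. Under the Strong Exponential Time Hypothesis, no scheme that is polynomial in the input size has an exponent of $1/\varepsilon$ below $1/2$.

**Keywords** Quadratic optimization · Knapsack problems · Approximation · Min-plus convolution

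## 1 Introduction

We study the following problem.

**Definition 1** An instance of the *Rectangular Knapsack Problem* (RKP) consists of $a,b\in\mathbb N^n$ and $\kappa\in\mathbb N$. The task is

$$\max\ f(S):=\Big(\sum_{i\in S}a_i\Big)\Big(\sum_{i\in S}b_i\Big)\qquad\text{s.t. } S\subseteq\{1,\dots,n\},\ |S|\le\kappa .$$

We write $\mathrm{OPT}$ for the optimal value. Given $\varepsilon\in(0,1)$, an approximation scheme returns a feasible $S$ with $f(S)\ge(1-\varepsilon)\mathrm{OPT}$. ◁

Schulze et al. (2020) introduced RKP as a tool for representing the Pareto front of a bi-objective knapsack problem, and gave a 4.5-approximation. Bökler et al. (2022) proved that RKP is **NP**-hard. They also gave a fully polynomial-time approximation scheme (FPTAS) with running time $O(\varepsilon^{-1}n^3\log(nM))$, where $M:=\min\{\max_i a_i,\max_i b_i\}$. We know of no later improvement stated for RKP.

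Several general methods apply to the problem. One can approximate the whole Pareto front and choose its best point (Erlebach et al. 2002; Mittal and Schulz 2013), but an approximate front may need $\Omega(1/\varepsilon)$ points. One can also guess one of the two factors and call an FPTAS for cardinality-constrained knapsack (Mastrolilli and Hutter 2006; Li et al. 2022). This is near-linear in $n$, but the bounds for even a single call are at least quadratic in $1/\varepsilon$.

For ordinary knapsack, Chen et al. (2024) and Mao (2024) achieve $\tilde O(n+\varepsilon^{-2})$. Alman and Vassilevska Williams (2026) recently showed that $(\min,+)$-convolution takes truly subquadratic time. Chen et al. (2026) transfer the convolution exponent, which they report as $1.961$, to knapsack approximation. None of these bounds is sublinear in $1/\varepsilon$.

**Our contribution.** Our main result is a randomized FPTAS with success probability at least $1-1/n$ and expected running time

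$$\tilde O\big(n+\min\{\kappa^{1/5}\varepsilon^{-4/5},\ \varepsilon^{-6/7}\}\big)$$

(Theorem 15). We also give a deterministic FPTAS whose running time is both $O(n^{5/2}\varepsilon^{-1/2})$ and $O(n\log^3n+\varepsilon^{-5/2})$ (Theorem 6). The first of these two bounds improves on Bökler et al. (2022) in both parameters. Its exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis (SETH), as we show in Sect. 3.

The gain comes from the curvature of the objective. Near the optimum of the continuous relaxation, an imbalance of $\sqrt\varepsilon$ between the two factors costs only $O(\varepsilon)$. Sect. 4 turns this into a normal form with a quadratic penalty, and Sect. 5 solves it by dynamic programming. The penalty also yields tables whose second differences are bounded from above. In Sect. 6 we convolve two such tables of length $m$ in expected time $\tilde O(m^{8/5})$. Sects. 7 and 8 build the randomized scheme on this. Earlier techniques are credited where they are used.

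## 2 Preliminaries

We identify sets with their incidence vectors and write $v(y):=\sum_i v_iy_i$ for $v,y\in\mathbb R^n$. Since $f$ is monotone, we only consider solutions with exactly $\kappa$ items. The cases $\kappa\le1$, $\kappa\ge n$, $a=0$ and $b=0$ are solved in linear time, so our algorithms exclude them. We round $\varepsilon$ down to a power of two, where powers of two may have negative exponents.

We use a word RAM in which $n$, $1/\varepsilon$ and each input number fit into a word. All numbers we compute are rationals of $O(1)$ words. The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$ and in the sizes of the tables involved.

We use linear-time selection, near-linear polynomial multiplication, and the linear-time construction of the lower envelope of lines sorted by slope. We also use Bernstein's inequality. Let $Z$ be a sum of independent variables, each within distance $1$ of its mean, and let $\operatorname{Var}Z\le V$. Then $\Pr[|Z-\mathbb EZ|>z]\le2\exp(-z^2/(2V+2z/3))$. In particular,

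$$\Pr\big[|Z-\mathbb EZ|>L\sqrt V\big]\le 2e^{-L}\qquad\text{for } V\ge1,\ L\ge6. \tag{1}$$

## 3 Lower bound

Abboud et al. (2022) proved the following under SETH. For every $\gamma>0$ there is a $\gamma'>0$ such that Subset Sum with $n$ numbers and target $T$ cannot be solved in time $O(T^{1-\gamma}2^{\gamma'n})$. We combine this with a variant of the hardness reduction of Bökler et al. (2022).

**Theorem 2** *Assume SETH and let $0<\gamma<1/2$. No approximation scheme for* RKP *runs in time $\varepsilon^{-1/2+\gamma}$ times a polynomial in the input size. The same holds for bounded-error schemes if SETH holds for randomized algorithms.*

*Proof* Take a Subset Sum instance $c_1,\dots,c_n\le T$ and append $n$ zeros. Set $\kappa:=n$ and

$$a_i:=nT+nc_i-T,\qquad b_i:=nT-nc_i+T.$$

These numbers are non-negative, and $f(S)=n^2\big((nT)^2-(c(S)-T)^2\big)$ whenever $|S|=n$. With $\varepsilon:=1/(2n^2T^2)$, the scheme therefore finds a set with $c(S)=T$ if there is one. This takes time $T^{1-2\gamma}(n\log 2T)^{O(1)}$, which contradicts the cited bound. □

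## 4 A normal form via the relaxation

Let $Q$ be the convex hull of the points $(a(S),b(S))$ with $|S|=\kappa$. Let $(A,B)$ maximize the product of the coordinates over $Q$, so that $A,B>0$. Define

$$p_i:=\tfrac12\Big(\frac{a_i}A+\frac{b_i}B\Big),\qquad w_i:=\tfrac12\Big(\frac{a_i}A-\frac{b_i}B\Big).$$

Then $|w_i|\le p_i$ and $f(S)=AB\,(p(S)^2-w(S)^2)$. Let $\lambda$ be the $\kappa$-th largest of the $p_i$.

The next lemma uses parametric search (Megiddo 1983) and a walk along an optimal face, as Ravi and Goemans (1996) do for spanning trees.

**Lemma 3** *In time $O(n\log^3n)$ we can compute $(A,B)$ and a set $G$ of $\kappa$ items with largest $p$-values such that $p(G)=1$ and $|w(G)|\le\lambda\le1/\kappa$.*

*Proof* By first-order optimality, $(A,B)$ maximizes $x/A+y/B$ over $(x,y)\in Q$. Hence the maximum of $p(S)$ is $1$, and $\kappa\lambda\le1$. The maximizers consist of all items with $p_i>\lambda$ and a fixed number $j$ of *tied* items with $p_i=\lambda$.

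Sort the tied items by $w_i$ and slide a window of $j$ consecutive items over them. The first and last windows give the maximizers with least and greatest $w$-value. Since $(A,B)$ is a convex combination of points of maximizers, these values are at most $0$ and at least $0$, respectively. One step changes $w$ by at most $2\lambda$, so some window gives the required $G$.

It remains to find $(A,B)$. Put $\tau^*:=A/B$. For $\tau>0$, let $(x,y)$ maximize $x+\tau y$ over $Q$. Then

$$x+\tau y\ge A+\tau B,\qquad A+\tau^*B\ge x+\tau^*y .$$

If $\tau>\tau^*$, these inequalities give $y\ge B$ and $x\le A$, so $x-\tau y<0$. If $\tau<\tau^*$, they give $x-\tau y>0$. If $\tau=\tau^*$, the maximizer $(A,B)$ has $x-\tau y=0$. Two lexicographic selections compute the range of $x-\tau y$ over all maximizers. We can thus compare any given $\tau$ with $\tau^*$ in time $O(n)$.

Now sort the items by $a_i+\tau^*b_i=2Ap_i$ with the network of Batcher (1968), which has $O(\log^2n)$ rounds. Each comparison is trivial or compares $\tau^*$ with a known rational. Sorting these rationals and binary searching among them resolves a round in time $O(n\log n)$. One more round identifies the tied items, and their order by $w_i$ is their order by $a_i$. The first and last windows give a segment in $Q$ that contains $(A,B)$. Maximizing a univariate quadratic on it yields $(A,B)$. □

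We obtain $f(G)\ge(1-\kappa^{-2})\mathrm{OPT}$, so both schemes return $G$ if $\kappa\ge\varepsilon^{-1/2}$. From now on we assume

$$\kappa<\varepsilon^{-1/2}\qquad\text{and put}\qquad\delta:=\varepsilon\kappa^2/16<1/16 .$$

We describe a solution by its symmetric difference with $G$. Let $\sigma_i:=-1$ for $i\in G$ and $\sigma_i:=1$ otherwise, and let

$$u_i:=\kappa\sigma_iw_i/2,\qquad \ell_i:=\kappa^2|p_i-\lambda|/4 .$$

For $y\in[0,1]^n$ define

$$P(y):=1-\frac{4\ell(y)}{\kappa^2},\qquad W(y):=w(G)+\frac{2u(y)}\kappa,\qquad F(y):=P(y)^2-W(y)^2 .$$

If $\sigma(y)=0$, then $P(y)=\sum_{i\in G}p_i(1-y_i)+\sum_{i\notin G}p_iy_i\ge0$. The solutions are the sets $G\triangle Y$ with $\sigma(Y)=0$, and $f(G\triangle Y)=AB\cdot F(Y)$.

The optimum $F^*:=\mathrm{OPT}/(AB)$ is at least $1-\kappa^{-2}\ge3/4$. It therefore suffices to find a set $Y$ with

$$\sigma(Y)=0\qquad\text{and}\qquad F(Y)\ge F^*-3\varepsilon/4. \tag{2}$$

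Our algorithms work with the penalized costs

$$\Phi^c_t(y):=\ell(y)+c\,(u(y)-t)^2 .$$

Since $\ell\ge0$, the inequality $\Phi^c_t(y)\le c$ implies $|u(y)-t|\le1$. Let $I:=\{i:|u_i|\le1\}$. This set contains the tied items and so is non-empty.

**Lemma 4** *There are $X^*\subseteq I$ and $t^*\in\mathbb R$ such that*

1. *$\sigma(X^*)=0$, $|X^*|\le2\kappa$, $|u(X^*)|\le1$ and $\Phi^1_{t^*}(X^*)\le1/2$;*
2. *every $y\in[0,1]^n$ with $\Phi^1_{t^*}(y)\le\Phi^1_{t^*}(X^*)+\delta$ satisfies $F(y)\ge F^*-\varepsilon/2$.*

*Proof* Let $G\triangle X^*$ be optimal. Then $\sigma(X^*)=0$ and $|X^*|\le2\kappa$. Write $P^*:=P(X^*)\in[0,1]$ and $W^*:=W(X^*)$. From $(P^*)^2-(W^*)^2\ge1-\kappa^{-2}$ we get $P^*\ge1-\kappa^{-2}\ge 3/4$ and $|W^*|\le1/\kappa$. Hence $\ell(X^*)\le1/4$ and $|u(X^*)|\le1$. Every $i\in X^*$ has $|w_i|\le p_i\le\lambda+\kappa^{-2}\le2/\kappa$, so $X^*\subseteq I$.

Put $t^*:=u(X^*)-\kappa W^*/(4P^*)$. Then $\Phi^1_{t^*}(X^*)\le1/4+1/9$. With $d:=u(y)-u(X^*)$, we have

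$$\begin{aligned}F^*-F(y)&\le2P^*\big(P^*-P(y)\big)+W(y)^2-(W^*)^2\\&=\frac{8P^*}{\kappa^2}\Big(\ell(y)-\ell(X^*)+\frac{\kappa W^*}{2P^*}\,d+\frac{d^2}{2P^*}\Big)\\&\le\frac{8P^*}{\kappa^2}\big(\Phi^1_{t^*}(y)-\Phi^1_{t^*}(X^*)\big)\le\frac{8\delta}{\kappa^2}=\frac\varepsilon2 .\qquad\square\end{aligned}$$

The algorithms know neither $X^*$ nor $t^*$. They keep good candidates for all relevant $t$ at once.

## 5 Deterministic FPTAS

A convex curve can be approximated with error $\eta^2$ by $O(1/\eta)$ pieces (Dudley 1974). We need the following form of this fact.

**Lemma 5** (Trimming) *Let $c>0$ and $0<\eta\le1\le R$. Let $\mathcal C$ be a non-empty family of sets with $|u(Y)|\le R$, sorted by $u$. In time $O(|\mathcal C|)$ we can select $\mathcal C'\subseteq\mathcal C$ of size $O(R/\eta)$ such that*

$$\min_{\mathcal C'}\Phi^c_t\le\min_{\mathcal C}\Phi^c_t+2c\eta^2\qquad\text{for all real } t\in[-R,R].$$

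*Proof* The function $t\mapsto\Phi_t^c(Y)-ct^2$ is linear with slope $-2c\,u(Y)$. Compute the lower envelope of these lines on $[-R,R]$. It consists of sets $Y_1,Y_2,\dots$ with increasing $u$-values, where $Y_j$ is optimal on an interval $[\tau_{j-1},\tau_j]$. Label $Y_j$ with $(\lfloor u(Y_j)/\eta\rfloor,\lfloor\tau_{j-1}/\eta\rfloor)$ and keep the last set of each label. Both components are non-decreasing in $j$, so $O(R/\eta)$ labels occur.

Suppose that $t\in[\tau_{j-1},\tau_j]$ and that $Y_j$ was dropped in favor of $Y_k$. Then $t':=\tau_{k-1}$ satisfies $0\le t'-t<\eta$, and $Y_k$ is optimal at $t'$. Therefore

$$\Phi^c_t(Y_k)-\Phi^c_t(Y_j)\le2c\,\big(u(Y_k)-u(Y_j)\big)(t'-t)\le2c\eta^2.\qquad\square$$

**Algorithm 1** Group the items of $I$ by $(\sigma_i,\lfloor8\kappa u_i/\delta\rfloor)$. In each group keep the $\kappa$ items with least $\ell_i$, or all items if there are fewer. Number the kept items $1,\dots,\nu$. Let $R:=2\kappa+3$, and let $\eta$ be the largest power of two with $4\nu\eta^2\le\delta$.

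For $|k|\le\kappa$, maintain a family $\mathcal C_k$ of sets $Y$ with $\sigma(Y)=k$, sorted by $u$. Initially only the empty set is stored. For $i=1,\dots,\nu$, replace each $\mathcal C_k$ simultaneously by

$$\mathcal C_k\cup\{Y\cup\{i\}:Y\in\mathcal C_{k-\sigma_i}\},$$

where families outside the index range are empty. Then delete the sets with $|u(Y)|>R$ and trim each family with $c=1$. At the end, return $G\triangle Y$ for a set $Y\in\mathcal C_0$ that maximizes $F$. ◁

**Theorem 6** *Algorithm 1 is a deterministic FPTAS for* RKP *with running time $O(\min\{n^{5/2}\varepsilon^{-1/2},\ n\log^3n+\varepsilon^{-5/2}\})$.*

*Proof* The set $X^*$ has at most $\kappa$ items in each group. Replace them by equally many cheapest items of that group, and call the result $X$. Then $\sigma(X)=0$, $\ell(X)\le\ell(X^*)$ and $|u(X)-u(X^*)|\le\delta/4$. Since $|u(X^*)-t^*|\le3/4$, we get $\Phi^1_{t^*}(X)\le\Phi^1_{t^*}(X^*)+\delta/2$.

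Put $X_i:=X\cap\{1,\dots,i\}$ and $t_i:=t^*-u(X\setminus X_i)$, so that $|t_i|\le2\kappa+2$. We claim that after step $i$ some $Y\in\mathcal C_{\sigma(X_i)}$ satisfies

$$\Phi^1_{t_i}(Y)\le\Phi^1_{t_i}(X_i)+2i\eta^2 .$$

This holds for $i=0$. The right-hand side is always at most $\Phi^1_{t^*}(X)+\delta/2<1$. Given $Y$ for step $i-1$, the algorithm generates $Y':=Y\cup(X\cap\{i\})$, and

$$\Phi^1_{t_i}(Y')-\Phi^1_{t_i}(X_i)=\Phi^1_{t_{i-1}}(Y)-\Phi^1_{t_{i-1}}(X_{i-1}).$$

Thus $|u(Y')|\le|t_i|+1\le R$, so $Y'$ is not deleted. Trimming adds at most $2\eta^2$, which proves the claim. For $i=\nu$, Lemma 4 gives (2).

There are $O(\kappa/\delta)$ groups, so $\nu=O(\min\{n,1/\varepsilon\})$. Each step handles $O(\kappa)$ families of size $O(R/\eta)=O(\sqrt{\nu/\varepsilon})$ in linear time. The total is $O(n\log^3n+\kappa\nu^{3/2}\varepsilon^{-1/2})$. Both bounds follow from $\kappa<\min\{n,\varepsilon^{-1/2}\}$. □

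## 6 Semiconcave convolution

This section does not depend on RKP. For a sequence $x$, write $x'_i:=x_{i+1}-x_i$.

**Definition 7** An integer sequence $x_0,\dots,x_m$ is *semiconcave* if $x'_i-x'_{i-1}\le3$ and $|x'_i|\le3m$ throughout. The *$(\min,+)$-convolution* of $x$ and $y$ is $z_k:=\min_{i+j=k}(x_i+y_j)$. A minimizing pair $(i,j)$ is a *witness* for $k$. ◁

Such sequences can have a value range of order $m^2$. The $\tilde O(m\sqrt U)$ bound for monotone sequences of range $U$ (Bringmann et al. 2024) therefore saves nothing here. We follow the strategy of Chi et al. (2022): scale the values, count solutions modulo a random prime, and list the false positives by refining blocks. What we add is a filter on slopes. The slopes at a witness nearly agree, and near such a pair the relevant values vary only quadratically with the block size.

Let $x_0,\dots,x_m$ be integers of size $O(m^2)$ with $x'_i-x'_{i-1}\le6$ and $|x'_i|=O(m)$. The *trace* of $x$ is the list of integer points

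$$(i,s,x_i)\qquad\text{with}\quad 0<i<m,\quad x'_i-6\le s\le x'_{i-1}+6,$$

ordered by increasing *position* $i$ and then by decreasing *slope* $s$. The successor of $(i,s,v)$ is either $(i,s-1,v)$ or $(i+1,s+12,v+s+6)$. Hence the index of a point in the list is $13i-s$ plus a constant, and the trace has $O(m)$ points.

Given three traces, a triple with one point from each is *aligned* if it has the form $(i,s,v_1),(j,s,v_2),(i+j,s,v_3)$. Its *defect* is $v_1+v_2-v_3$. A *match* is an aligned triple with defect $0$.

**Lemma 8** *In expected time $\tilde O(m^{8/5})$ we can find a match for every point of the third trace that lies in one.*

*Proof* We may assume that $m$ is large. Let $N_s$ be the number of points of the first two traces with slope in $[s-6,s+6]$. Then $\sum_sN_s=O(m)$.

For each point of the third trace whose slope $s$ has $N_s\le m^{3/5}$, try all points of the first trace with slope $s$. The second point is then determined, so this takes time $O(m^{8/5})$ in total.

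Split the remaining slopes into $O(\log m)$ classes according to the power of two $\nu$ with $\nu/2<N_s\le\nu$. Fix a class $\mathcal S$. It contains $O(m/\nu)$ slopes. Put $\pi:=\lceil\nu m^{-2/5}\rceil\ge m^{1/5}$, and draw a prime $q\in[\pi,2\pi]$ uniformly at random. By Chebyshev's estimates there are $\Omega(\pi/\log m)$ choices. Call an aligned triple *false* if its slope lies in $\mathcal S$ and its defect is a non-zero multiple of $q$.

*Listing the false triples.* For $\beta=1,2,4,\dots$, cut each trace into consecutive blocks of $\beta$ points, the last possibly shorter. Stop when each trace is a single block. The *span* of a block is the smallest interval containing its slopes. Consider three blocks with first points $(i,s_1,v_1)$, $(j,s_2,v_2)$ and $(k,s_3,v_3)$. They *pass* if

- (a) their spans have a common element in $\mathcal S$,
- (b) $|i+j-k|\le2\beta$, and
- (c) $\mu:=v_1+v_2-v_3-s_3(i+j-k)$ is within $60\beta^2$ of a non-zero multiple of $q$.

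With precomputed spans, this test takes time $O(\log m)$.

Blocks that contain a false triple, say of slope $s$, pass. Conditions (a) and (b) are immediate. Within each of the blocks, every step in position changes the value by an amount within $12\beta$ of $s$. The defect is thus within $36\beta^2$ of $v_1+v_2-v_3-s(i+j-k)$. Replacing $s$ by $s_3$ changes this by at most $24\beta^2$, which gives (c).

Start with the three whole traces, and refine each passing triple into its at most eight subtriples. At $\beta=1$, check each triple directly. This lists all false triples.

To bound the work, fix $\beta$ and count the pairs of first and second blocks that can satisfy (a). Give each block the least element of $\mathcal S$ in its span as its key. In such a pair, the larger key lies in both spans. Consecutive slopes differ by at most $12$, so a block whose span contains $s$ has a point with slope in $[s-6,s+6]$. Each key therefore lies in at most $\nu$ spans. The number of pairs is thus

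$$O\big(\min\{m^2/\beta^2,\ m\nu/\beta\}\big)\subseteq O\big(m^{4/3}\nu^{2/3}\beta^{-4/3}\big).$$

For each pair, (a) and (b) determine $13k-s_3$ up to $O(\beta)$. This leaves $O(1)$ choices for the third block.

Conditions (a) and (b) do not depend on $q$. A non-zero integer of size $O(m^2)$ has $O(1)$ prime divisors that are at least $m^{1/5}$. Hence (c) holds with probability

$$\tilde O(\min\{1,\beta^2/\pi\})\subseteq\tilde O(\beta^{4/3}\pi^{-2/3}).$$

The expected number of passing triples is therefore $\tilde O(m^{4/3}(\nu/\pi)^{2/3})=\tilde O(m^{8/5})$.

*Counting matches.* Suppose that the points of the first trace carry weights $\alpha\in\{0,\dots,m\}$. For each $s\in\mathcal S$, multiply the bivariate polynomials

$$\sum\alpha\,\xi^i\chi^{v\bmod q}\qquad\text{and}\qquad\sum\xi^j\chi^{v\bmod q},$$

where the sums run over the points with slope $s$ in the first and second trace, respectively. This takes time $\tilde O(|\mathcal S|mq)=\tilde O(m^{8/5})$. For each third point with slope in $\mathcal S$, it gives the total weight of its aligned triples with defect divisible by $q$. Subtracting the false triples leaves the total weight of its matches.

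*Finding matches.* We use the sampling method of Seidel (1995). Unit weights show which points have a match. For each $e=0,\dots,\lceil\log_2m\rceil$, sample the first trace at rate $2^{-e}$. Count once with weight $1$ and once with weight $i$ on the sampled points, and with weight $0$ elsewhere. Whenever the first count is $1$, the second identifies a match.

Different matches of a third point use different first points. For one of the rates, exactly one of them is therefore sampled with constant probability. After $O(\log m)$ repetitions in expectation, all points are served. □

**Theorem 9** *A Las Vegas algorithm computes the $(\min,+)$-convolution of two semiconcave sequences, with witnesses, in expected time $\tilde O(m^{8/5})$.*

*Proof* It suffices to compute $z_0,\dots,z_m$, since reversing both sequences gives the other half. Shift each sequence to have minimum $0$, so that all entries are at most $3m^2$. The sequences $\lfloor x/2\rfloor$ and $\lfloor y/2\rfloor$ are semiconcave. Compute their convolution $\bar z_0,\dots,\bar z_m$ recursively. The recursion reaches the zero sequences after $O(\log m)$ steps, and

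$$0\le z_k-2\bar z_k\le2 .$$

The sequence $\bar z$ is semiconcave. Indeed, for $0<k<m$, one index of a witness lies strictly between $0$ and $m$. Moving it by $\pm1$ bounds the second difference by $3$. Moving one index of a witness for $k$ or $k+1$ likewise gives $|\bar z'_k|\le3m$.

For $e\in\{0,1,2\}$, apply Lemma 8 to the traces of $x$, $y$ and $\tilde z:=2\bar z+e$. For $0<k<m$, take the best pair among $(0,k)$, $(k,0)$ and the position pairs of all matches found at position $k$. Compute $z_0$ and $z_m$ directly.

To prove correctness, let $(i,j)$ be a witness for $k<m$ with $i,j\ge1$. Choose $e$ with $\tilde z_k=z_k$, and put $s:=x'_i$. Minimality gives $x'_i\ge y'_{j-1}$ and $y'_j\ge x'_{i-1}$. Hence

$$y'_j-3\le s\le x'_{i-1}+3\le y'_{j-1}+6 .$$

Also $z'_k\le x'_i$ and $z'_{k-1}\ge x'_{i-1}$, so $\tilde z'_k-2\le s\le\tilde z'_{k-1}+5$. Thus $(i,s,x_i)$, $(j,s,y_j)$ and $(k,s,\tilde z_k)$ lie in the traces and form a match. Lemma 8 returns some match with this third point, and its positions are a witness for $k$. □

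## 7 Merging partial solutions

A *record* on an item set $J$ is a vector $y\in[0,1]^n$ that is supported on $J$ and has integer $\sigma(y)$. We store only $\sigma(y)$, $u(y)$, $\ell(y)$ and pointers describing how $y$ was formed.

**Definition 10** Let $c\ge2$ and $r\ge4$ be integers, and let $\eta\le1/2$ be a power of two. A record $y$ is *small* if $|\sigma(y)|\le r$ and $|u(y)|\le r$. Let $\mathcal C_1,\mathcal C_2$ be families of records on disjoint item sets $J_1,J_2$.

A *merge* is a family $\mathcal C$ of $O(r^2/\eta)$ records on $J_1\cup J_2$ with the following property. For all small $y_1\in\mathcal C_1$, $y_2\in\mathcal C_2$ and all $t\in\eta\mathbb Z$ with $\Phi^c_t(y_1+y_2)\le c$, some $z\in\mathcal C$ satisfies

$$\sigma(z)=\sigma(y_1+y_2)\qquad\text{and}\qquad\Phi^c_t(z)\le\Phi^c_t(y_1+y_2)+5c\eta^2 .\qquad ◁$$

We give two ways to merge. Both first discard the records that are not small, and return the empty family if an input becomes empty. The first samples quadratic envelopes in the sense of Moreau (1965).

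**Lemma 11** *A merge consisting of sums $z_1+z_2$ with $z_j\in\mathcal C_j$ can be computed in expected time $\tilde O(|\mathcal C_1|+|\mathcal C_2|+(r^2/\eta)^{8/5})$.*

*Proof* Put $\tilde u(y):=u(y)+5r\,\sigma(y)$, $T:=7r^2$ and $m:=2T/\eta$. For $j=1,2$ and all $t\in\eta\mathbb Z\cap[-T,T]$, use a lower envelope of lines to compute

$$g_j(t):=\min_{y\in\mathcal C_j}\big(\ell(y)+2c\,(\tilde u(y)-t)^2\big)$$

together with a minimizer. On this grid, $g_j/(2c\eta^2)$ has second differences at most $2$ and first differences of absolute value at most $4T/\eta=2m$. Rounding up to integers gives two semiconcave sequences. Convolve them by Theorem 9. For each output index, put the sum of the two minimizers at its witness into $\mathcal C$.

Let $y_1,y_2,t$ be as in Definition 10. Put $k:=\sigma(y_1+y_2)$, $\tilde t:=t+5rk\in\eta\mathbb Z$ and $d:=u(y_1+y_2)-t$, so that $|d|\le1$. There are $t_1,t_2\in\eta\mathbb Z$ with $t_1+t_2=\tilde t$ and

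$$\tilde u(y_1)-t_1=d/2+\xi,\qquad\tilde u(y_2)-t_2=d/2-\xi,\qquad|\xi|\le\eta/2 .$$

Both lie in $[-T,T]$, and $g_1(t_1)+g_2(t_2)\le\Phi^c_t(y_1+y_2)+c\eta^2$. The rounding costs at most $4c\eta^2$ more. By $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$, the record $z$ stored for $\tilde t$ satisfies

$$\ell(z)+c\,(\tilde u(z)-\tilde t)^2\le\Phi^c_t(y_1+y_2)+5c\eta^2\le4c .$$

So $|\tilde u(z)-\tilde t|\le2$. Since $|u(z)-t|\le4r+1$, we get $5r\,|\sigma(z)-k|\le4r+3<5r$. Hence $\sigma(z)=k$, and the left-hand side above equals $\Phi^c_t(z)$. □

The second method is faster when $\eta$ is very small, but it produces fractional records. A *segment* is a pair of sets $Y,Y'$ with $\sigma(Y)=\sigma(Y')$ and *length* $u(Y')-u(Y)\ge0$. A *mixture* of that length is a record $(1-\theta)Y+\theta Y'$ with $\theta\in[0,1]$, stored together with its segment. For a mixture on $J$ we require $Y,Y'\subseteq J$. A set is a mixture of length $0$.

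**Lemma 12** *Let $\mathcal C_1,\mathcal C_2$ consist of mixtures of length at most $\omega'$, and let $\omega>0$ satisfy $\omega'+2\omega\le1$. A merge consisting of mixtures of length at most $\omega'+2\omega$ can be computed in time $\tilde O\big((r^2/\omega)(|\mathcal C_1|+|\mathcal C_2|+r^2/\eta)\big)$.*

*Proof* Draw a record $y$ at the point $(u(y),\ell(y))$. To *bundle* a collection of segments, group them by $(\sigma(Y),\lfloor u(Y)/\omega\rfloor)$ and take the lower convex hull of the end points in each group. This gives convex chains, where a single vertex counts as an edge of length $0$. The edges are segments, and the maximum length grows by at most $\omega$. For every point on an input segment there is a chain point with the same $\sigma$, the same $u$ and no larger $\ell$.

We proceed in four steps.

1. Bundle the segments of $\mathcal C_1$, and separately those of $\mathcal C_2$.
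2. For each pair of chains, one from each side, compute the lower boundary of their Minkowski sum by merging their edges by slope. Keep parallel edges separate. Each resulting edge is an edge of one chain shifted by a vertex of the other, so it is a segment of the same length.
3. Bundle all segments from step 2.
4. For each integer $k$ with $|k|\le2r$ and each $t\in\eta\mathbb Z$ with $|t|\le2r+1$, consider the chains from step 3 with $\sigma=k$. Among the mixtures on their edges with $\theta\in\eta\mathbb Z$, output one that minimizes $\Phi^c_t$, if any exists.

Each bundling yields $O(r^2/\omega)$ chains. Step 2 therefore creates $O((r^2/\omega)(|\mathcal C_1|+|\mathcal C_2|))$ segments. Along a chain, $\Phi^c_t$ is a strictly convex function of $u$. Step 4 thus needs one binary search per chain and pair $(k,t)$. This proves the time bound.

Let $y_1,y_2,t$ be as in Definition 10, so that $|t|\le2r+1$. Some final chain contains a point with the same $\sigma$ and $u$ as $y_1+y_2$ and no larger $\ell$. On this chain, $\Phi^c_t$ is minimized at a vertex or at a stationary point of an edge. Edges have length at most $1$, so restricting $\theta$ to $\eta\mathbb Z$ costs at most $c\eta^2$. □

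## 8 Randomized FPTAS

We split the items at random, so that each part of $X^*$ has small $\sigma$ and $u$. Concentration under random splitting is used for knapsack by Bringmann and Cassis (2023), among others. The repetitions that isolate single items are the two-stage color coding of Bringmann (2017). The final rounding is a Shapley–Folkman argument (Starr 1969).

Set

$$L:=\lceil2\log_2n\rceil+6,\qquad H:=\lceil\log_2 (2\kappa)\rceil,\qquad D:=H+\lceil\log_2(4L^2)\rceil .$$

For $0\le h\le D$, let

$$r_h:=2L\cdot2^{\lceil\max\{H-h,0\}/2\rceil},$$

and let $\eta_h$ be the largest power of two with $3(D+1)^3\eta_h^2\le\delta2^{-h}$. Let $\omega$ be the largest power of two with $4D^2\omega^2\le\delta$.

**Algorithm 2** A call at depth $h$ receives an item set $J$ and returns a family of records on $J$. The root call has $h=0$ and $J=I$.

If $h=D$, take the empty set and all singletons in $J$. For each value of $\sigma$, trim them by Lemma 5 with $c=D+1$, $R=2$ and $\eta=\eta_D$. Return the remaining sets.

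If $h<D$, send each item of $J$ independently and uniformly to $J_1$ or $J_2$, and recurse on both at depth $h+1$. Merge the results with $c=h+2$, $r=r_{h+1}+2$ and $\eta=\eta_h$. Use Lemma 12 if $2^h\ge\varepsilon^{-2/7}$, and Lemma 11 otherwise. A call at depth $H$ performs this splitting, recursion and merging $L$ times independently and returns the union of the results.

Among the root's records with $\sigma(y)=0$, choose one that maximizes $F$. If there is none, return $G$. The chosen record is a sum of mixtures on disjoint item sets. While two of their coefficients $\theta$ are fractional, change these two so that $u$ stays fixed and $\ell$ does not increase, until one becomes $0$ or $1$. If one fractional coefficient remains, round it in the direction that gives the larger $F$. Return $G\triangle Y$ for the resulting set $Y$. ◁

Lemma 12 is used on a contiguous range of deepest levels. Its inputs are therefore mixtures, and all lengths are at most $2D\omega\le\sqrt\delta<1$. The coefficients it creates are multiples of $\eta_D$. During the final rounding, at most one modified coefficient is fractional after each step, and it is determined by the value of $u$. Hence all numbers occupy $O(1)$ words.

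**Lemma 13** *The expected running time of Algorithm 2 is $\tilde O(n+\min\{\kappa^{1/5}\varepsilon^{-4/5},\varepsilon^{-6/7}\})$.*

*Proof* We have $2^D=\tilde O(\kappa)$, and each item reaches $L$ leaves. Lemma 3, the splitting, the leaves, and the recovery and rounding of the chosen record therefore take time $\tilde O(n)$.

At depth $h$ there are at most $L2^h$ merges, and $r^2=\tilde O(\kappa2^{-h})$. Since $\sqrt\delta=\kappa\sqrt\varepsilon/4$, we obtain

$$r^2/\eta_h=\tilde O(2^{-h/2}\varepsilon^{-1/2}),\qquad r^2/\omega=\tilde O(2^{-h}\varepsilon^{-1/2}).$$

The first bound also holds for the sizes of the input families. Depth $h$ thus costs $\tilde O(2^{h/5}\varepsilon^{-4/5})$ with Lemma 11, and $\tilde O(2^{-h/2}\varepsilon^{-1})$ with Lemma 12. The two expressions agree at $2^h=\varepsilon^{-2/7}$, where they equal $\varepsilon^{-6/7}$, and the algorithm always uses the smaller one. Together with $2^h=\tilde O(\kappa)$, this gives the claim. □

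For the error analysis, put $e_h:=\delta2^{-h}(D+1-h)/(D+1)$. Then $e_0=\delta$, $e_{D+1}=0$ and

$$2e_{h+1}+3(D+1)^2\eta_h^2\le e_h\le\delta\qquad(0\le h\le D). \tag{3}$$

Consider a call at depth $h$ on $J$, and let $X:=X^*\cap J$. The call is *balanced* if $|\sigma(X)|\le r_h$ and $|u(X)|\le r_h$. It *succeeds* if, for every real $t$ with $\Phi^{h+1}_t(X)\le h+1$, it returns a record $y$ with

$$\sigma(y)=\sigma(X)\qquad\text{and}\qquad\Phi^{h+1}_t(y)\le\Phi^{h+1}_t(X)+e_h .$$

The penalty coefficient drops by one from a child to its parent. This slack lets us pass from grid points to arbitrary real $t$.

**Lemma 14** *A call at depth $D$ succeeds if $|X|\le1$. A call at depth $h<D$ succeeds if both children are balanced and succeed. For $h=H$, it suffices that this holds in one repetition.*

*Proof* At depth $D$, the set $X$ is among those being trimmed, and every relevant $t$ has $|t|\le2$. Lemma 5 and (3) give the claim.

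For $h<D$, write $c:=h+2\le D+1$, $\eta:=\eta_h$ and $X_j:=X\cap J_j$. Let $\Phi^{c-1}_t(X)\le c-1$. Choose $v$ with $|v-u(X)|\le c\eta/2$ such that $t':=((c-1)t+v)/c$ lies in $\eta\mathbb Z$. For every $y$,

$$\Phi^{c-1}_t(y)+(u(y)-v)^2=\Phi^c_{t'}(y)+\tfrac{c-1}c(t-v)^2. \tag{4}$$

Hence $\Phi^c_{t'}(X)\le c-1+c^2\eta^2/4$, and (3) gives

$$\Phi^c_{t'}(X)+2e_{h+1}\le c. \tag{5}$$

We replace $X_1$ and then $X_2$. Since $\Phi^c_{t'-u(X_2)}(X_1)=\Phi^c_{t'}(X)-\ell(X_2)\le c$, the first child returns a record $y_1$ with $\sigma(y_1)=\sigma(X_1)$ and

$$\Phi^c_{t'}(y_1+X_2)\le\Phi^c_{t'}(X)+e_{h+1}.$$

By (5), we now have $\Phi^c_{t'-u(y_1)}(X_2)\le c$. So the second child returns a record $y_2$ with $\sigma(y_2)=\sigma(X_2)$ and

$$\Phi^c_{t'}(y_1+y_2)\le\Phi^c_{t'}(X)+2e_{h+1}\le c .$$

The $u$-values of $X$, $y_1+X_2$ and $y_1+y_2$ are all within $1$ of $t'$. Thus $|u(y_j)-u(X_j)|\le2$. As the children are balanced, $y_1$ and $y_2$ are small. The merge therefore contains a record $z$ with $\sigma(z)=\sigma(X)$ and $\Phi^c_{t'}(z)\le\Phi^c_{t'}(X)+2e_{h+1}+5c\eta^2$. Applying (4) to $z$ and to $X$ gives

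$$\Phi^{c-1}_t(z)-\Phi^{c-1}_t(X)\le2e_{h+1}+(5c+c^2/4)\eta^2\le2e_{h+1}+3c^2\eta^2\le e_h .\qquad\square$$

**Theorem 15** *Algorithm 2 always returns a feasible solution to* RKP. *With probability at least $1-1/n$, its value is at least $(1-\varepsilon)\mathrm{OPT}$. The expected running time is*

$$\tilde O\big(n+\min\{\kappa^{1/5}\varepsilon^{-4/5},\ \varepsilon^{-6/7}\}\big).$$

*Proof* Lemma 13 gives the running time. Changing the coefficient of a mixture preserves $\sigma$, so the output is feasible.

A call at depth $h\le H$ receives each item independently with probability $2^{-h}$. By Lemma 4, the sums $\sigma(X)$ and $u(X)$ have means in $[-1,1]$ and variances at most $2^{H-h}$. At depth $H$, the same holds for $|X|$. By (1), each of these sums exceeds $r_h$ in absolute value with probability at most $2e^{-L}$.

Suppose that none does. Then every call at depth $H$ has $|X|\le2L$, so all deeper calls are balanced too. In one repetition of such a call, two items of $X$ reach the same leaf with probability at most $\binom{2L}2/(4L^2)\le1/2$. Except with probability $2^{-L}$, some repetition separates all of $X$.

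There are fewer than $8\kappa$ calls of depth at most $H$. The total failure probability is thus at most $8\kappa\cdot7\cdot2^{-L}<1/n$. If no failure occurs, Lemma 14 shows inductively that the root succeeds. Taking $t=t^*$ and applying Lemma 4, we see that the chosen record has $F\ge F^*-\varepsilon/2$.

The pairwise rounding steps keep $W$ fixed and do not decrease $P\ge0$, so they do not decrease $F$. They end at a vector $y=(1-\theta)Y+\theta Y'$, where $Y,Y'$ are sets with $\sigma(Y)=\sigma(Y')=0$ and $|u(Y)-u(Y')|\le\sqrt\delta$. By convexity of $P^2$,

$$(1-\theta)F(Y)+\theta F(Y')\ge F(y)-\theta(1-\theta)\big(W(Y)-W(Y')\big)^2\ge F(y)-\frac\delta{\kappa^2}.$$

The better of the two sets therefore has $F\ge F^*-\varepsilon/2-\varepsilon/16$, which implies (2). □

## 9 Conclusion

Compared with the $O(\varepsilon^{-1}n^3\log(nM))$ scheme of Bökler et al. (2022), Algorithm 2 is near-linear in $n$ and sublinear in $1/\varepsilon$, and the two terms are added rather than multiplied. It is randomized. Algorithm 1 is deterministic, improves both exponents as well, and has the optimal exponent of $1/\varepsilon$ under SETH. Both schemes rely on the curvature of the product objective. Unlike the earlier scheme, they do not approximate the bi-objective Pareto front.

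Two questions remain open. Under SETH for randomized algorithms, the best exponent $\gamma$ in a bound $\tilde O(n+\varepsilon^{-\gamma})$ lies between $1/2$ and $6/7$, and we do not know its value. We also do not know whether a deterministic scheme can achieve $\gamma<1$.
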